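\documentclass[reprint,amsmath,amssymb,aps]{revtex4-2}

\usepackage{amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\vac}{|0\rangle\langle 0|}

\begin{document}

\title{No-Go Theorem for Gaussian Quantum Repeaters from Beam-Splitter Identities}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Ahmed and Smith recently proved that repeaters limited to Gaussian operations, homodyne measurements and classical communication cannot raise the energy-unconstrained quantum capacity of a pure-loss channel. Their proof develops a theory of fractional extendibility based on Schur-complement inequalities. Here we derive the same theorem from four elementary beam-splitter identities. We show that the sender can run two copies of the repeater protocol in her own laboratory, one on the input and one on vacuum, so that mixing the two results reproduces the output of the chain. The second copy ends in a known pure Gaussian state, which makes this mixing equivalent to direct transmission. The argument covers any finite number of nodes and modes, with quantum signals travelling towards the receiver and with adaptive classical communication in both directions among the repeaters.
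\end{abstract}

\maketitle

An optical link that transmits a fraction $\eta$ of the light entering it is modelled by the pure-loss channel $\cA_\eta$. With no limit on the input energy, its quantum capacity per mode is $\max\{0,\log_2\frac{\eta}{1-\eta}\}$~\cite{Wolf2007}, which vanishes once half of the light is lost. Quantum repeaters address this by cutting the link into short segments and processing the signal between them~\cite{Briegel1998,Azuma2023}.

One would like to build such repeaters from Gaussian components, which are the easiest to realise in optics. These cannot distil entanglement from Gaussian states~\cite{Eisert2002,Fiurasek2002,GC2002}, nor protect Gaussian states from Gaussian noise~\cite{Niset2009}. Those results do not decide the repeater problem, however, because the end users may employ non-Gaussian codes.

Namiki, Gittsovich, Guha and L\"utkenhaus~\cite{Namiki2014} treated stations that apply Gaussian channels and pass on no measurement results. They showed that such stations can be replaced by operations at the two ends of the link. Ahmed and Smith~\cite{AS2026} obtained a factorisation of the same kind, and with it the no-go theorem, in the presence of measurements and classical communication. Their proof, the only one we know of, introduces fractional extendibility of Gaussian states, a notion they later extended to general states~\cite{AS2026b}. It follows this property through the chain using monotonicity and concavity of Schur complements, with a separate recursion for multipartite protocols, and then recovers the channel from its Choi state.

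In this work, we construct the factorisation directly as a circuit. We place a beam splitter at the input and push it through the protocol one step at a time. Every step passes through by acting on both input ports, and every lossy segment lowers the transmissivity. This requires no extendibility, matrix inequalities or Choi states, and two-way classical communication needs no separate treatment.

The strategy has a precedent in passive linear optics, where uniform loss commutes with interferometers~\cite{Varnava2008}. Berry and Lvovsky used this fact to limit the improvement of single-photon sources~\cite{Berry2010}. Loss does not commute with squeezing, so we allow the state at the second port of the beam splitter to evolve as well.

\textit{Preliminaries ---} Let $\bR=(x_1,p_1,\dots,x_N,p_N)^T$ list the quadratures of $N$ modes, and let $|0\rangle$ be the vacuum. We write $\cU_{S,d}$ for the Gaussian unitary channel with output quadratures $S\bR+d$, where $S$ is symplectic and $d$ is real.

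For $t\in[0,1]$, the channel $\cB_t$ combines two modes on a beam splitter of transmissivity $t$ and keeps one output. On two $N$-mode registers with quadratures $\bR'$ and $\bR''$ it acts pair by pair, giving
\begin{equation}\label{eq:mix}
\bR=\sqrt{t}\,\bR'+\sqrt{1-t}\,\bR''.
\end{equation}
The pure-loss channel is $\cA_t(\rho)=\cB_t(\rho\otimes\vac)$.

We use one standard fact about Gaussian states~\cite{Weedbrook2012,Menicucci2011}. The pure Gaussian states, namely the states $\cU_{S,d}(\vac)$, are exactly those with wave function proportional to $\exp(-\frac12x^TZx+b^Tx)$, where $Z$ is complex symmetric, $\operatorname{Re}Z>0$, and $b$ is complex. Fixing one coordinate preserves this form. Measuring $x$ on one mode of a pure Gaussian state therefore leaves the other modes in a pure Gaussian state, for every outcome.

A code for $n$ uses of a channel consists of a state of the $n$ inputs and a reference system, together with a decoder on the outputs. Its fidelity is the overlap of the decoded state with a maximally entangled state of Schmidt rank $K$, and its rate is $\frac1n\log_2K$. The quantum capacity $\cQ$ is the supremum of the rates attainable with fidelity tending to one as $n\to\infty$. This is the usual entanglement-generation form of the definition~\cite{BKN2000,Devetak2005}. Codes need not be Gaussian and, as in Ref.~\cite{AS2026}, their energy is unconstrained.

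\textit{Main results ---} Label the sender by $0$, the repeaters by $1,\dots,r$, and the receiver by $r+1$. The segment from node $k-1$ to node $k$ is a pure-loss channel of transmissivity $\gamma_k\in[0,1]$. Set
\begin{equation}
\eta_0=1,\qquad \eta_k=\gamma_1\cdots\gamma_k,\qquad \eta=\eta_{r+1}.
\end{equation}
The sender starts with an input $A$ of finitely many modes, all of which she eventually sends. A \textit{Gaussian repeater protocol} is built from four kinds of step:
\begin{enumerate}
\item[(a)] A repeater prepares a mode in the vacuum.
\item[(b)] A repeater applies some $\cU_{S,d}$ to modes it holds.
\item[(c)] A repeater measures $x$ on one of its modes, consuming it, and appends the result to a record $m$ that all repeaters can read.
\item[(d)] Node $k-1$ sends a mode to node $k$ through $\cA_{\gamma_k}$.
\end{enumerate}
The choice of the next step, and the decision to stop, may be any measurable function of the current record. With probability one the protocol stops after finitely many steps, leaving $N$ modes $B$ with the receiver and no other modes. The receiver also gets the record in a classical register $M$. The resulting channel is the repeater chain $\cR_\eta:A\to BM$.

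These steps generate all Gaussian local operations and classical communication (GLOCC), since Gaussian operations are implemented by Gaussian ancillas, Gaussian unitaries and homodyne detection~\cite{GC2002}. Discarding a mode amounts to measuring it and ignoring the result, which the receiver may erase. A mixed Gaussian ancilla is part of a pure one, and random choices can be made by measuring a vacuum mode.

In particular, the model contains the chains of Ref.~\cite{AS2026}. There the repeaters distribute Gaussian states to their successors, run a GLOCC protocol, and teleport the signal from the first repeater to the last. Teleportation consists of steps (b) and (c)~\cite{BK1998}. The internal segments may carry any number of modes, and transmissions may be interleaved with the other steps in any order.

\begin{theorem}[No-go theorem of Ahmed and Smith]\label{thm:main}
Every Gaussian repeater chain $\cR_\eta$ can be simulated exactly by one use of the $N$-mode channel $\cA_\eta$, operations at the sender and the receiver, and a forward classical message. Consequently, the energy-unconstrained quantum capacities satisfy $\cQ(\cR_\eta)\le\cQ(\cA_\eta)$.
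\end{theorem}

The proof uses one identity for each kind of step. We claim no novelty for them individually. For instance, the displacement part of (b) is Lemma~VI.1 of Ref.~\cite{KS2014}, and the number $\mu$ in (d) appears as a convex weight for covariance matrices in Refs.~\cite{Namiki2014,AS2026}.

\begin{lemma}[Beam-splitter identities]\label{lem:id}
Let $t,\gamma\in[0,1]$.
\begin{enumerate}
\item[(a)] $\vac=\cB_t(\vac\otimes\vac)$.
\item[(b)] $\cU_{S,d}\circ\cB_t=\cB_t\circ(\cU_{S,\sqrt t\,d}\otimes\cU_{S,\sqrt{1-t}\,d})$.
\item[(c)] Applying $\cB_t$ to a pair of modes and measuring $x$ is the same as measuring $x'$ and $x''$ on the pair and retaining only $\sqrt t\,x'+\sqrt{1-t}\,x''$.
\item[(d)] $\cA_\gamma\circ\cB_t=\cB_{\gamma t}\circ(\id\otimes\cA_\mu)$, where $\mu=\frac{\gamma(1-t)}{1-\gamma t}\in[0,1]$, and we set $\mu=1$ if $\gamma t=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
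Part (a) holds because a beam splitter conserves photon number. In (c), the observables $x'$ and $x''$ commute, so by Eq.~\eqref{eq:mix} both procedures implement the spectral measure of $\sqrt t\,x'+\sqrt{1-t}\,x''$, and both consume the pair.

For (b) and (d) it suffices to compare output quadratures, since these determine the output characteristic function. In (b), both sides give
\begin{equation*}
\sqrt t\,S\bR'+\sqrt{1-t}\,S\bR''+d .
\end{equation*}
In (d), let $\bE$ be the quadratures of the vacuum mode that enters the loss channel. As $(1-\gamma t)\mu=\gamma(1-t)$ and $(1-\gamma t)(1-\mu)=1-\gamma$, both sides give
\begin{equation*}
\sqrt{\gamma t}\,\bR'+\sqrt{\gamma(1-t)}\,\bR''+\sqrt{1-\gamma}\,\bE .\qedhere
\end{equation*}
\end{proof}

These are equalities of channels, so they hold for non-Gaussian inputs and for inputs entangled with other systems. Each one trades a step after the beam splitter for a step before it. Collecting the latter gives the following circuit.

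\begin{definition}[Doubled protocol]\label{def:double}
Represent each mode of the chain by a pair of modes, one in a \textbf{signal} register and one in a \textbf{noise} register. Initially the signal register holds the input and the noise register holds vacuum. Store all measurement results in a record $\omega$, and maintain a second record $m=m(\omega)$. Perform the step that the original protocol prescribes for $m$, or stop when it stops, with these replacements:
\begin{enumerate}
\item[(a)] Prepare a vacuum mode in each register.
\item[(b)] For $\cU_{S,d}$ at node $k$, apply $\cU_{S,\sqrt{\eta_k}\,d}$ to the signal modes and $\cU_{S,\sqrt{1-\eta_k}\,d}$ to the noise modes.
\item[(c)] For a measurement at node $k$, measure $x'$ on the signal mode and $x''$ on the noise mode. Append $\sqrt{\eta_k}\,x'+\sqrt{1-\eta_k}\,x''$ to $m$.
\item[(d)] For a transmission to node $k$, leave the signal mode alone. Apply $\cA_\mu$ to the noise mode, with $\mu$ given by $(t,\gamma)=(\eta_{k-1},\gamma_k)$. Implement this loss by a beam splitter with vacuum, and measure $x$ on the spare output, recording the result in $\omega$ only.
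\end{enumerate}
\end{definition}

The node labels now serve only to fix coefficients, so the sender can carry out the whole doubled protocol herself. The noise register is a physical counterpart of the auxiliary covariance matrices in Refs.~\cite{Namiki2014,AS2026}.

\begin{lemma}[Simulation]\label{lem:sim}
Running the doubled protocol, applying $\cB_\eta$ to the two registers, and replacing $\omega$ by $m(\omega)$ implements $\cR_\eta$. Conditioned on $\omega$, the noise register enters $\cB_\eta$ in a pure Gaussian state $\tau_\omega$, which depends only on $\omega$ and is uncorrelated with all other systems.
\end{lemma}

\begin{proof}
By \textit{merging} we mean applying $\cB_{\eta_k}$ to each pair that represents a mode at node $k$, for all $k$, and replacing $\omega$ by $m(\omega)$. We claim that $j$ doubled steps followed by merging give the same channel as $j$ steps of the original protocol, where a run that has stopped stays idle.

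For $j=0$ this holds because $\cB_1$ returns the signal register. For the inductive step, both protocols select their next step from $m$, which merging retains. For every value of $m$, Lemma~\ref{lem:id} gives
\begin{equation*}
(\text{step})\circ(\text{merge})=(\text{merge})\circ(\text{doubled step}).
\end{equation*}
Here part (b) applies because all modes at one node share the same $\eta_k$, and part (d) applies because $\gamma_k\eta_{k-1}=\eta_k$. This proves the claim. When a run stops, all remaining modes are at the receiver, so merging applies $\cB_\eta$. Restricting to the runs that stop at step $j$ and summing over $j$ proves the first statement.

Now fix $\omega$. This fixes every step and every outcome, and each step acts on the two registers separately. The noise register has undergone only vacuum preparations, Gaussian unitaries, and $x$ measurements with the outcomes listed in $\omega$. Each of these keeps it in a pure Gaussian state, which proves the second statement.
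\end{proof}

\textit{Proof of Theorem~\ref{thm:main} --} Suppose first that $\eta<1$. By Lemma~\ref{lem:sim} we can write
\begin{equation*}
\tau_\omega=\cU_{S,\sqrt{1-\eta}\,d}(\vac),
\end{equation*}
with $S$ and $d$ determined by $\omega$. (For a measurable choice, take $\sqrt{1-\eta}\,d$ to be the mean of $\tau_\omega$ and $S$ the positive square root of its covariance matrix, normalised to be the identity for the vacuum.) Lemma~\ref{lem:id}(b) then gives, for every $\rho$,
\begin{equation}\label{eq:last}
\cB_\eta(\rho\otimes\tau_\omega)
=\cU_{S,d}\circ\cA_\eta\circ\cU_{S,\sqrt\eta\,d}^{-1}(\rho).
\end{equation}
If $\eta=1$, this equation holds with $S=\mathbb{I}$ and $d=0$.

Let $\cE$ be the following operation of the sender: run the doubled protocol, discard the noise register, apply $\cU_{S,\sqrt\eta\,d}^{-1}$ to the signal register, and output that register along with $\omega$. Let $\cD$ be the operation of the receiver that reads $\omega$, applies $\cU_{S,d}$, and replaces $\omega$ by $m(\omega)$. Lemma~\ref{lem:sim} and Eq.~\eqref{eq:last} yield
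\begin{equation}\label{eq:factor}
\cR_\eta=\cD\circ(\cA_\eta\otimes\id_{\mathrm{cl}})\circ\cE ,
\end{equation}
where $\id_{\mathrm{cl}}$ carries the classical message $\omega$. This is the required simulation.

The capacity bound follows by the standard argument that a forward classical message does not help~\cite{BDSW1996,BKN2000}. Take a code for $\cR_\eta^{\otimes n}$ with fidelity $F$. The operation $\cE^{\otimes n}$ turns its input state into an ensemble of states $\psi_{\vec\omega}$, labelled by the $n$ messages. For each fixed $\vec\omega$ we obtain a code of the same rate for $\cA_\eta^{\otimes n}$. Its input is $\psi_{\vec\omega}$, and its decoder is $\cD^{\otimes n}$ with $\vec\omega$ built in, followed by the original decoder. By Eq.~\eqref{eq:factor}, the fidelities of these codes average to $F$, so one of them is at least $F$. Hence $\cQ(\cR_\eta)\le\cQ(\cA_\eta)$. \qed

\textit{Concluding remarks ---} We have obtained the no-go theorem for Gaussian repeater chains by moving a beam splitter from the start of the protocol to its end. Gaussianity is used twice: it lets each step pass through the beam splitter, and it lets us exchange the final noise state for vacuum in Eq.~\eqref{eq:last}. The extendibility lemmas of Ref.~\cite{AS2026}, which are of independent interest, are neither used nor reproved here. The encoder $\cE$ may increase the energy of the signal, so the argument does not compare the two channels at equal input energy.

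The shape of the network entered only through the relation $\eta_k=\gamma_k\eta_{k-1}$. The same proof therefore applies to any directed network whose nodes admit weights $\eta_v\in[0,1]$, equal to $1$ at the sender, such that $\eta_v=\gamma\eta_u$ for every link $u\to v$ of transmissivity $\gamma$. Then $\eta$ is the receiver's weight and $N$ is the total number of modes received. Parallel routes of equal total transmissivity are one example.

\end{document}
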